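# The best convergence rate of debiased entropy calibration under moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased generalized entropy calibration gives a doubly robust estimator of a population mean from a probability sample and a nonprobability sample. We determine how far its convergence rate can be improved by choosing the entropy. We assume independent population units, a Bernoulli probability sample with a fixed sampling fraction, $q\ge3$ finite moments, nondegenerate calibration variables and finite variances for inverse probability weighting. Propensity scores may approach zero, and either a logistic propensity model or a linear outcome model is correct. Over all entropies that do not depend on the sample size, the best polynomial rate valid for every such population law is $n^{-\rho_q}$, where
$$\rho_q=\max\Big\{1-\frac1{\sqrt2},\ \frac{3-\sqrt{1+8/q}}4\Big\}<\frac12 .$$
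A Rényi entropy attains this rate. For three moments it is $w^{\sqrt2}$. Empirical likelihood, exponential tilting and the quadratic entropy guarantee no polynomial rate on this class. No entropy guarantees the root-$n$ rate even if the covariates have a finite exponential moment. Each lower bound holds at a fixed law along a subsequence of sample sizes. Classical calibration, with a suitable distance and positive weights, is root-$n$ consistent on the whole class.

**Keywords:** calibration, data integration, doubly robust estimation, lower bound, nonprobability samples, Rényi entropy

## 1 Introduction

A nonprobability sample that records a study variable can be combined with a probability sample that records only covariates to estimate a population mean. Doubly robust estimators do this with a propensity score model and an outcome model, only one of which has to be correct (Chen, Li and Wu, 2020). Calibration delivers such estimators through a single set of weights (Deville and Särndal, 1992; Chan and Yam, 2014).

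An estimated propensity score can enter calibration in two ways. The classical method keeps the weights close to the inverse propensities $\hat d_i$. The debiased generalized entropy calibration (GEC) of Kwon, Kim and Qiu (2024) instead minimizes $\sum G(w_i)$ and adds a *debiasing constraint* on $g(\hat d_i)$, where $g=G'$. Leedy and Kim (2026) combine GEC with a conditional likelihood estimator of the propensity score. Under regularity conditions they obtain a root-$n$ linearization and double robustness for a general entropy $G$. Their numerical work uses empirical likelihood.

We ask what the best entropy can guarantee when only moment conditions are assumed. The function $g$ has two roles. Its inverse converts covariates into weights, so slow growth of $g$ produces large weights. It also defines a calibration variable, so fast growth makes the calibration target unstable. Double robustness requires one function to serve in both roles.

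Each effect is known for particular entropies. Schennach (2007) showed that empirical likelihood can lose root-$n$ consistency in misspecified models with unbounded moment functions. Ghosh and Chaudhuri (2019) showed how a misspecified constraint puts a very large empirical likelihood weight on one extreme observation. On the other side, Kang and Schafer (2007) and Robins et al. (2007) discuss the instability of using the inverse propensity as a regressor, which corresponds to the quadratic entropy. Slow rates also occur when inverse probability weighting itself has infinite variance (Khan and Tamer, 2010), a case that we exclude. To our knowledge, no earlier result bounds the rate for every entropy or identifies a rate-optimal one.

The paper makes three contributions, all under the sampling model and conditions of Section 2. First, we prove two lower bounds that together cover every entropy, however irregular its growth. Second, we show that Rényi entropies match both bounds, which gives the exponent $\rho_q$. Third, we show that no entropy is root-$n$ doubly robust for all covariates with a finite exponential moment. The loss belongs to the GEC construction, because classical calibration avoids it. The regularity conditions of Leedy and Kim (2026) are in a supplement that we have not seen. We do not dispute their theorem under those conditions, but we show that they cannot be reduced to ours for any entropy.

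Section 2 defines the estimator and the class of laws. Section 3 gives the lower bounds, Section 4 gives the optimal rate, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Basic Setup

Let $(x_i,y_i,\delta_i^{(A)},\delta_i^{(B)})$, $i=1,\dots,N$, be independent and identically distributed, with the first coordinate of $x$ equal to one. Sample $A$ records $x$. Its indicator $\delta^{(A)}$ is independent of the other variables and has a known, fixed mean $p\in(0,1]$. The case $p=1$ corresponds to covariates known for the whole population. Sample $B$ records $(x,y)$, and
$$\Pr(\delta^{(B)}=1\mid x,y)=\pi(x)\in(0,1).$$
Write $P$ for the law of $(x,y,\delta^{(B)})$. The target is $\theta=N^{-1}\sum_{i=1}^N y_i$. Since $n=\min(n_A,n_B)$ has exact order $N$, we state rates in $N$.

The working propensity model is $\sigma(x^\top\phi)$, where $\sigma(u)=1/(1+e^{-u})$. The conditional maximum likelihood estimator $\hat\phi$ (Beaumont et al., 2024; Leedy and Kim, 2026) is then the logistic regression of $\delta^{(B)}$ on $x$ within $A\cup B$, with offset $-\log p$. If $E(xx^\top)$ is finite and nonsingular, the expected log-likelihood is strictly concave and tends to $-\infty$ along every ray. Its maximizer $\phi^*$ is the unique solution of
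$$E\left[\frac{\pi(x)-\sigma(x^\top\phi)}{p+(1-p)\sigma(x^\top\phi)}\,x\right]=0. \tag{1}$$
Put $d=1+\exp(-x^\top\phi^*)$ and $\hat d_i=1+\exp(-x_i^\top\hat\phi)$.

An *entropy* is a strictly convex, twice continuously differentiable function $G$ on an open interval containing $(1,\infty)$. It does not depend on $N$. Let
$$z=(x^\top,g(d))^\top,\qquad \hat z_i=(x_i^\top,g(\hat d_i))^\top,\qquad \hat T=\frac1{Np}\sum_{i\in A}\hat z_i .$$
The GEC weights and estimator are
$$\hat w=\arg\min\Big\{\sum_{i\in B}G(w_i):\ \sum_{i\in B}w_i\hat z_i=N\hat T\Big\},\qquad \hat\theta_G=\frac{1}{\hat N}\sum_{i\in B}\hat w_iy_i, \tag{2}$$
where $\hat N=\sum_B\hat w_i=n_A/p$. We extend $G$ to finite endpoints of its domain by its limits, and set it to $+\infty$ beyond them. This does not change a minimizer that exists in the open domain.

On the feasible set, the objective in (2) differs by a constant from
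$$J(w)=\sum_{i\in B}D(w_i,\hat d_i),\qquad D(w,u)=G(w)-G(u)-g(u)(w-u).$$
The function $J$ is nonnegative, closed, strictly convex and coercive. Thus $\hat w$ exists and is unique whenever some feasible vector has finite $J$.

For $q\ge3$, let $\mathcal P_q$ consist of the laws, in any dimension, with $E(xx^\top)$ nonsingular and the following properties.

- **(C1)** $E(\|x\|^q+|y|^q)<\infty$, and $\operatorname{Var}(y\mid x)$ is bounded.
- **(C2)** $E[(\|x\|^2+y^2)(1/\pi+\pi d^2)]<\infty$.
- **(C3)** For each $\alpha\in(0,1)$, $d^\alpha$ is not almost surely a linear function of $x$.
- **(C4)** At least one working model is correct: **(PS)** $\pi=1/d$, or **(OR)** $E(y\mid x)=x^\top\beta$.

Condition (C2) gives finite variances to sums weighted by the true or the limiting fitted inverse propensities. Condition (C3) is a nondegeneracy condition. Propensities may approach zero, as they do under a logistic model with normal covariates.

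A statement $\hat\theta_G-\theta=O_p(N^{-r})$ includes existence of the estimator with probability tending to one. We say that $G$ *misses the exponent $r$ at $P$* if there is $c>0$ such that, for every $C$,
$$\limsup_{N\to\infty}\ \Pr\big(\hat\theta_G\text{ exists and }|\hat\theta_G-\theta|>CN^{-r}\big)\ge c .$$
Our lower bounds therefore do not rely on failure of the optimization.

## 3 Lower bounds for a general entropy

Define the growth index
$$\alpha(G)=\limsup_{t\to\infty}\frac{\log\max\{g(t),1\}}{\log t}\in[0,\infty]$$
and the exponents
$$r_{\rm PS}(\alpha)=\frac{(1-\alpha)_+}{2},\qquad r_{\rm OR}(\alpha)=\max\Big\{\frac{\alpha}{1+\alpha},\ 1-\frac1{q\alpha}\Big\},\qquad r_{\rm OR}(0)=0 .$$

### 3.1 When the propensity score model is correct

**Theorem 1.** *Let $G$ be an entropy. In each case below there is a law satisfying (PS) and belonging to every $\mathcal P_q$, with one nonconstant covariate, binary $y$ and $Ee^{\|x\|}<\infty$, at which the conclusion holds.*

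*(i) If $\alpha(G)>0$, then $G$ misses every exponent $r>r_{\rm PS}(\alpha(G))$.*

*(ii) If $\limsup_{t\to\infty}g(t)/\log t=\infty$, then $G$ misses the exponent $1/2$.*

To see the mechanism, ignore logarithms. Condition (C2) allows a group with population share $1/t$ and propensity $1/t$. When $N$ is about $t^2$, the group appears in $A$ but can be absent from $B$. Its effect on $\theta$ is only of order $N^{-1/2}$. However, it adds $g(t)/t$ to the debiasing target, and the other weights must absorb that amount.

### 3.2 When the outcome model is correct

**Theorem 2.** *Let $G$ be an entropy and $q\ge3$. In each case below there is a law in $\mathcal P_q$ satisfying (OR) at which the conclusion holds. It has two nonconstant covariates and $y=\pm1$, and both $\pi$ and $1/d$ are bounded away from zero and one.*

*(i) If $\alpha(G)<\infty$, then $G$ misses every exponent $r>r_{\rm OR}(\alpha(G))$.*

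*(ii) If $\liminf_{t\to\infty}g(t)/\log t<\infty$, then $G$ misses every exponent $r>1/4$, and the law satisfies $Ee^{s\|x\|}<\infty$ for some $s>0$.*

Here misspecification keeps one Lagrange multiplier away from zero. A unit whose corresponding covariate has a large value $L$ then receives a weight of at least about $\min\{g^{-1}(cL),N/L\}$. That unit's outcome alone produces the stated error.

Parts (ii) of the two theorems together cover all entropies.

**Corollary 1.** *Every entropy misses the exponent $1/2$ at some law that belongs to every $\mathcal P_q$, has bounded $y$, and satisfies $Ee^{s\|x\|}<\infty$ for some $s>0$.*

*Proof.* If $g(t)/\log t\to\infty$, use Theorem 1(ii). Otherwise use Theorem 2(ii). ∎

## 4 The best doubly robust rate

### 4.1 Rényi entropies

For $0<\alpha<1$, let $G_\alpha(w)=w^{1+\alpha}/(1+\alpha)$ for $w\ge0$. Its growth index is $\alpha$.

**Theorem 3.** *Let $q\ge3$, $P\in\mathcal P_q$ and $0<\alpha<1$.*

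*(i) Under (PS), $\hat\theta_{G_\alpha}-\theta=O_p(N^{-r_{\rm PS}(\alpha)})$.*

*(ii) Under (OR), $\hat\theta_{G_\alpha}-\theta=O_p(N^{-1/2}+N^{-r_{\rm OR}(\alpha)})$.*

*(iii) If also $E(d^{1+2\alpha}+\|x\|^{2/\alpha})<\infty$, the error is $O_p(N^{-1/2})$ under either model.*

**Remark 1.** Part (iii) shows where the obstruction stops. It applies whenever $Ee^{s\|x\|}<\infty$ for all $s$, so "some $s$" in Corollary 1 cannot be replaced by "all $s$". It also applies with $\alpha=2/3$ when $d$ is bounded. A lower bound for all entropies therefore needs fitted propensities that can approach zero.

### 4.2 The optimal entropy

**Theorem 4.** *For $q\ge3$, put*
$$\alpha_q=\min\Big\{\sqrt2-1,\ \frac{\sqrt{1+8/q}-1}{2}\Big\},\qquad \rho_q=\frac{1-\alpha_q}{2}.$$
*For every entropy $G$ there is a law in $\mathcal P_q$ at which $G$ misses every exponent $r>\rho_q$. For $G=G_{\alpha_q}$, we have $\hat\theta_G-\theta=O_p(N^{-\rho_q})$ at every law in $\mathcal P_q$.*

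*Proof.* The decreasing function $(1-\alpha)/2$ meets $\alpha/(1+\alpha)$ at $\alpha=\sqrt2-1$. It meets $1-1/(q\alpha)$ where $\alpha(1+\alpha)=2/q$. The latter two functions are increasing, so $r_{\rm PS}(\alpha_q)=r_{\rm OR}(\alpha_q)=\rho_q$. Apply Theorem 1(i) if $\alpha(G)\ge\alpha_q$, and Theorem 2(i) otherwise. Theorem 3 gives attainment. ∎

**Table 1.** The optimal growth index and exponent.

| $q$ | $3$ to $2+\sqrt2$ | 4 | 8 | 16 | 100 |
|---|---|---|---|---|---|
| $\alpha_q$ | 0.414 | 0.366 | 0.207 | 0.112 | 0.020 |
| $\rho_q$ | 0.293 | 0.317 | 0.396 | 0.444 | 0.490 |

**Corollary 2.** *Fix $q\ge3$. Each of empirical likelihood $(-\log w)$, the Hellinger entropy $(-\sqrt w)$, exponential tilting $(w\log w-w)$ and the quadratic entropy $(w^2/2)$ misses every positive exponent at some law in $\mathcal P_q$.*

*Proof.* The first three have growth index zero, so Theorem 2(i) applies. The last has index one, so Theorem 1(i) applies. ∎

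### 4.3 A root-$n$ alternative

The class $\mathcal P_q$ does admit root-$n$ estimation with positive weights. Let $F(u)=u+\sqrt{1+u^2}$. Following Deville and Särndal (1992), take $\tilde w_i=\hat d_iF(x_i^\top\hat v)$, where $\hat v$ solves $\sum_B\tilde w_ix_i=p^{-1}\sum_Ax_i$.

**Proposition 1.** *At every law in $\mathcal P_3$, these weights exist with probability tending to one, and $\hat N^{-1}\sum_B\tilde w_iy_i-\theta=O_p(N^{-1/2})$.*

The argument is standard. We include it because it shows that the loss in Theorem 4 is avoidable with the same data and the same working models.

## 5 Conclusion

Under (C1)–(C4), the best exponent that debiased entropy calibration can guarantee is $\rho_q<1/2$. Making $g$ grow faster protects the estimator under the outcome model and harms it under the propensity model. Using the inverse propensities as base weights removes this conflict.

The results have three limitations. They concern rates at fixed laws, and Theorem 4 does not settle logarithmic factors. The lower bounds use discrete covariates with rare extreme values and hold along subsequences, so they do not predict the error in a given survey. We also treat only Bernoulli sampling with a fixed fraction. Entropies that depend on the data or on $N$, and complex designs, remain to be studied.

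## Appendix: Proofs

We write w.h.p. for "with probability tending to one".

### A.1 Preliminaries

**Lemma 1.** *Let the population of size $N$ have law $P_N$. Suppose that one $\phi^*$ solves (1) for every $P_N$ and that $E_{P_N}\|x\|^2$ is bounded. Suppose also that $P_N\ge P/2$ for a fixed law $P$ with $E_P(xx^\top)$ nonsingular. Then $\hat\phi-\phi^*=O_p(N^{-1/2})$.*

*Proof.* Divide the log-likelihood by $N$. Its gradient at $\phi^*$ has mean zero and variance $O(1/N)$. On the unit ball around $\phi^*$, its negative Hessian is at least $c_KN^{-1}\sum_{i\in B,\,\|x_i\|\le K}x_ix_i^\top$ for some $c_K>0$. For a large fixed $K$, the smallest eigenvalue of this matrix is bounded away from zero w.h.p. Concavity gives the result. ∎

Since $\log(1+e^{-u})$ is 1-Lipschitz,
$$|\log(\hat d_i/d_i)|\le\|x_i\|\,\|\hat\phi-\phi^*\|. \tag{3}$$

For a weight vector $w$, let $\Delta(w)=\hat T-N^{-1}\sum_Bw_i\hat z_i$. If $B_0\subseteq B$ and the inverse below exists, then
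$$w_i+1\{i\in B_0\}\,\hat z_i^\top\Big(N^{-1}\sum_{j\in B_0}\hat z_j\hat z_j^\top\Big)^{-1}\Delta(w) \tag{4}$$
satisfies the constraints in (2).

Both examples are built by the classical gliding hump argument. We start from a finitely supported law $P_0$ and a family of laws $Q$, each concentrated on its own covariate value and carrying a price $c(Q)\ge1$. An *extension* of $P$ is a law $P'=(1-\epsilon)P+\epsilon Q$ that adds a new covariate value. Its *cost* is $\epsilon\,c(Q)$.

**Lemma 2.** *Let $\mathcal F$ be a set of laws containing $P_0$, let $c>0$, and let $E_{k,N}$ be events determined by the $N$ population units. Suppose that for every $P\in\mathcal F$ and every $k$ there is a sequence of extensions $P'\in\mathcal F$ and sizes $N\to\infty$, with costs tending to zero, along which $\Pr_{P'}(E_{k,N})\ge c$. Then there are $N_k\to\infty$ and a law*
$$P_\infty=\omega_0P_0+\sum_{k\ge1}\omega_kQ_k,\qquad \omega_0\ge\tfrac12,\qquad \sum_{k\ge1}\omega_kc(Q_k)<\infty,$$
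*such that $\liminf_k\Pr_{P_\infty}(E_{k,N_k})\ge c$.*

*Proof.* Set $N_0=1$. Choose $N_k>N_{k-1}$ and an extension $P_k\in\mathcal F$ of $P_{k-1}$, of cost at most $2^{-k-1}/N_{k-1}$, with $\Pr_{P_k}(E_{k,N_k})\ge c$. The $P_k$ converge to a law of the stated form. The total variation distance from $P_k$ to $P_\infty$ is at most $2^{-k}/N_k$. For populations of size $N_k$ it is therefore at most $2^{-k}$. ∎

### A.2 Proof of Theorem 1

**Step 1: the laws.** Let $x=(1,\eta)^\top$ and $\pi=\sigma(\eta)$, so that $\phi^*=(0,1)^\top$.

In both cases $g(t)/\log t$ is unbounded as $t\to\infty$, so $g(1+e^{-\eta})$ is not affine in $\eta$. Strict convexity gives $g'>0$ on a dense set. We can therefore choose $\eta_1,\eta_2,\eta_3$ at which $g'(d)>0$ and the three vectors $z$ are linearly independent.

Let $P_0$ be uniform on these values, and put $y=1\{\eta=\eta_1\}$. For $t\ge3$, let $Q_t$ be concentrated at the point with $d=t$, with price $t\log^2t$. Define
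$$\gamma(P)=E_P\!\left[\frac{\pi zz^\top}{g'(d)}\right]^{-1}E_P\!\left[\frac{\pi zy}{g'(d)}\right].$$
Let $\mathcal F$ consist of the laws obtained from $P_0$ by finitely many extensions for which $g'(d)>0$ on the support and $\gamma_3(P)\ne0$. Under $P_0$ we have $y=z^\top\gamma(P_0)$ exactly. Since $y$ is not affine in $\eta$ on the three points, $P_0\in\mathcal F$.

Fix $P\in\mathcal F$, and let $s\to\infty$ along a sequence with $g(s)/\log s\to\infty$.

**Step 2: a point where $g$ is stable.** For large $s$ there is $t\in[s,2s]$ with $g'(t)>0$ and
$$g(t)/2\le g(u)\le2g(t)\quad\text{whenever}\quad|\log(u/t)|\le g(t)^{-1/4}. \tag{5}$$
We use the argument of Borel's growth lemma. Put $s_0=s$ and $s_{j+1}=s_j\exp\{3g(s_j)^{-1/4}\}$, and stop at the first $j$ with $g(s_{j+1})\le2g(s_j)$. Up to that index $g(s_j)\ge2^jg(s)$, so
$$\log(s_{j+1}/s)\le\frac{3g(s)^{-1/4}}{1-2^{-1/4}}\le\log2 .$$
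The procedure stops because $g$ is bounded on $[s,2s]$. Any $t$ with $g'(t)>0$ in the middle third of $[s_j,s_{j+1}]$, on the logarithmic scale, satisfies (5).

**Step 3: the extension.** Put
$$R=\frac{g(t)}{\log t},\qquad \tau=\min(R,\log t)^{-1/2},\qquad M=\max\{t\log^2t,\ g(t)\},\qquad N=\lceil tM\rceil .$$
Then $R\to\infty$ and $\tau\to0$. The quantity $\gamma_3((1-\epsilon)P+\epsilon Q_t)$ is a rational function of $\epsilon$ that is nonzero at zero. Choose $\epsilon\in[\tau/M,2\tau/M]$ outside its finitely many zeros. The resulting extension $P'$ belongs to $\mathcal F$ and costs at most $2\tau$.

Let $h=\epsilon g(t)$. Then
$$N\epsilon\to\infty,\qquad N\epsilon/t\to0,\qquad h\to0,\qquad \epsilon\log t=o(h),\qquad N^{-1/2}=o(h). \tag{6}$$
The last relation follows from $h\sqrt N\ge\tau\min\{R,\sqrt{tg(t)}\}\ge1/\tau$.

Draw a population of size $N$ from $P'$. By (6), w.h.p. no unit at the new point enters $B$, while $Np\epsilon\{1+o_p(1)\}$ of them enter $A$. At that point, Lemma 1 and (3) give
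$$|\log(\hat d/t)|=O_p(N^{-1/2}\log t)=o_p\big(g(t)^{-1/4}\big).$$
The old points contribute $E_Pz+O_p(N^{-1/2}+\epsilon)$ to $\hat T$. Hence (5) and (6) give
$$\hat T=E_Pz+(0,0,\zeta h)^\top+o_p(h),\qquad \zeta\in[1/2,2]\ \text{ w.h.p.} \tag{7}$$

**Step 4: the response of the estimator.** Index the support points of $P$ by $j$. Let $\nu_j$ be the number of units of $B$ at point $j$, divided by $N$. Let $z_j(\phi)$ be the calibration vector there at parameter $\phi$, and let $f=g^{-1}$. Consider the equation in $\lambda$
$$\sum_j\nu_jf\{\lambda^\top z_j(\phi)\}\,z_j(\phi)=T .$$
At $\nu_j^0=P(x=x_j,\delta^{(B)}=1)$, $\phi=\phi^*$ and $T=E_Pz$, it is solved by $\lambda=(0,0,1)^\top$. The Jacobian there is the nonsingular matrix $E_P[\pi zz^\top/g'(d)]$.

The implicit function theorem gives a continuously differentiable solution $\lambda(\nu,\phi,T)$ nearby. The resulting weights satisfy the optimality conditions of the convex problem (2). Thus w.h.p. the estimator exists and equals $\Theta(\nu,\hat\phi,\hat T)$, where
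$$\Theta(\nu,\phi,T)=T_1^{-1}\sum_j\nu_jf\{\lambda^\top z_j(\phi)\}\,y_j .$$
This continuously differentiable function does not depend on $t$. At the base point it equals $E_Py$, and $\partial\Theta/\partial T_3=\gamma_3(P)$.

By (6), the differences $\nu-\nu^0$, $\hat\phi-\phi^*$ and $\theta-E_Py$ are all $o_p(h)$. Therefore (7) yields
$$|\hat\theta_G-\theta|\ge|\gamma_3(P)|\,h/3\quad\text{w.h.p.}$$

**Step 5: conclusion.** For (ii), $h\sqrt N\to\infty$. Apply Lemma 2 with $c=1/2$, where $E_{k,N}$ is the event that the estimator exists and errs by at least $kN^{-1/2}$.

For (i), write $r_0=r_{\rm PS}(\alpha(G))$. Given $k$, choose $0<a<\min\{\alpha(G),1\}$ with $(1-a)/2<r_0+1/k$, and choose the sequence $s$ so that $g(s)\ge s^a$. Since $t\le2s$ and $N\ge t^2$,
$$h\ge\tfrac12t^{a-1}(\log t)^{-5/2}\ge\tfrac12N^{-(1-a)/2}(\log N)^{-5/2}.$$
Apply Lemma 2 with the error threshold $N^{-r_0-1/k}$.

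Under the limit law, $\eta$ is bounded above and $E[d(1+\eta^2)]<\infty$. This gives $Ee^{\|x\|}<\infty$, (C1) and (C2). Condition (C3) holds because $(1+e^{-\eta})^\alpha$ is strictly convex in $\eta$. ∎

### A.3 Proof of Theorem 2

**Step 1: the laws.** Let $x=(1,\eta,\xi)^\top$. Let $y$ be an independent fair sign, so that (OR) holds with $\beta=0$.

Choose $\eta_1,\eta_2,\eta_3$ so that the vectors $(1,\eta_j,g(1+e^{-\eta_j}))$ are linearly independent. If this is impossible, then $g(1+e^{-u})$ is affine in $u$ and the debiasing constraint follows from the others. In that case take any three distinct values and delete the fourth coordinate of all calibration vectors below.

Put $\sigma_j=\sigma(\eta_j)$. Under $P_0$, let $(\eta,\xi)$ be uniform on the six *core points* $(\eta_j,\pm1)$, with $\pi=\sigma_j+k_j\xi$. Choose the $k_j$ small enough that $0<\pi<1$, and so that
$$\sum_j\frac{k_j}{p+(1-p)\sigma_j}=0,\qquad b:=-\frac13\sum_j\frac{k_j}{\sigma_j}>0 .$$
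This is possible because the two linear forms are not proportional. For $L\ge2$, let $Q_L$ have $(\eta,\xi)=(\eta_1,L)$ and $\pi=\sigma_1$.

Consider any mixture of these laws with finite second moments and weight $\omega>0$ on $P_0$. Substitution in (1) gives $\phi^*=(0,1,0)^\top$. Also
$$E[(1-\pi d)z]=(0,0,\omega b,0)^\top. \tag{8}$$
The functions $d$ and $1/\pi$ take values in a fixed finite subset of $(1,\infty)$. Hence (C2) holds, and (C3) holds by strict convexity of $(1+e^{-\eta})^\alpha$. Fix $\kappa_0>0$ such that all these values exceed $1+3\kappa_0$.

Let $\mathcal F$ consist of the finite mixtures with $\omega>1/2$. Fix $P\in\mathcal F$ and put
$$P'=(1-1/N)P+Q_L/N,\qquad L\to\infty,\quad L\le N^{1/3}.$$
Let $H$ be the event that exactly one population unit has $\xi=L$ and that this unit is in $B$. Label the unit $\circ$. Then $\Pr_{P'}(H)\to\sigma_1/e$. The assertions below hold on $H$, outside an event whose probability tends to zero.

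**Step 2: the multiplier.** Lemma 1 and (3) give $\max_i|\hat d_i-d_i|=o_p(1)$. Chebyshev's inequality and (8) then give
$$\Delta(1/\pi)=o_p(1),\qquad \Delta(\hat d)=(0,0,\omega b,0)^\top+o_p(1).$$
Apply (4) to the weights $1/\pi(x_i)$, with $B_0$ the core units of $B$. This produces a feasible $w^\dagger$ with $\max_i|w_i^\dagger-1/\pi(x_i)|=o_p(1)$, so $\hat w$ exists.

A convex problem with affine constraints, a finite minimum and a feasible point interior to its domain has a Lagrange multiplier (Rockafellar, 1970, Theorem 28.2). Thus there is $v$ such that, for all $w$,
$$J(w)\ge J(\hat w)+\sum_B(w_i-\hat w_i)\,v^\top\hat z_i. \tag{9}$$
Take $w_i=w_i^\dagger+\kappa_0\operatorname{sgn}(v^\top\hat z_i)$. Since $w^\dagger$ and $\hat w$ are both feasible, we obtain $\kappa_0\sum_B|v^\top\hat z_i|\le J(w)\le CN$. Each core point carries at least a fixed multiple of $N$ units of $B$, and the six limiting vectors $z$ span the space. Hence $\|v\|\le C_0$.

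By (9), $u_i=g(\hat d_i)+v^\top\hat z_i$ is a subgradient of $G$ at $\hat w_i$. Consequently
$$|u_i-v_3\xi_i|\le C_1,\qquad\text{and for }t>1,\quad \hat w_i>t\iff u_i>g(t). \tag{10}$$
The constants $C_0$ and $C_1$ do not depend on $P$.

Taking $w=\hat d$ in (9) gives $J(\hat w)\le N\{\omega bv_3+o_p(1)\}$. On the other hand, fix $\delta>0$. Strict convexity gives $c>0$, independent of $P$, such that
$$D(w,\hat d_i)\ge c\{|w-\hat d_i|-\min(\delta/2,\kappa_0)\}\quad\text{for all real }w .$$
Combining the last two bounds, there is $c(\delta)>0$, independent of $P$, for which
$$\sum_B|\hat w_i-\hat d_i|\ge\delta N\quad\Longrightarrow\quad v_3\ge c(\delta). \tag{11}$$

Since $\omega>1/2$, the constraint on $\xi$ gives $\sum_B(\hat w_i-\hat d_i)\xi_i\ge bN/2$. Therefore
$$\hat w_\circ>\frac{bN}{4L}\qquad\text{or}\qquad\sum_{i\in B,\,i\ne\circ}(\hat w_i-\hat d_i)\xi_i\ge\frac{bN}4. \tag{12}$$
The support of $P$ is finite. In the second case, (10) and (11) thus give a constant $c_P>0$ with
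$$u_\circ\ge c_PL-C_1. \tag{13}$$

**Step 3: the large weight in case (i).** Give $Q_L$ the price $L^q$. Choose $a>\alpha(G)$ and $0<\ell<\min\{1/q,\,a/(1+a)\}$, and let $L=N^\ell$. The cost of the extension tends to zero.

We claim that $\hat w_\circ\ge N^{\ell/a}$. In the first case of (12), this follows from $\ell/a<1-\ell$. In the second, it follows from (10), (13) and $\max\{g(N^{\ell/a}),1\}=o(L)$. By the choice of $a$ and $\ell$, the number $1-\ell/a$ can be made arbitrarily close to $r_{\rm OR}(\alpha(G))$.

**Step 4: the large weight in case (ii).** Let $\kappa=\liminf g(t)/\log t\in[0,\infty)$. Choose $N\to\infty$ so that
$$g(N^{3/4})\le\{0.75\kappa+o(1)\}\log N .$$
For a constant $s>0$ specified below, give $Q_L$ the price $Le^{sL}$ and put $L=0.9s^{-1}\log N$. The cost again tends to zero.

We claim that $\hat w_\circ\ge N^{3/4}$. Only the second case of (12) needs an argument. If $\kappa=0$, take $s=1$ and use (10) and (13).

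If $\kappa>0$, take $s=c(b/8)/\kappa$. Since $g(t)\ge0.9\kappa\log t$ for large $t$, (10) gives a constant $C_2$, independent of $P$, such that
$$v_3\le0.9\kappa s\quad\Longrightarrow\quad\hat w_i\le C_2e^{s\xi_i}\ \text{ whenever }\xi_i\ge2 .$$
Restrict $\mathcal F$ to laws with $C_2E_P[\xi e^{s\xi}1\{\xi\ge2\}]<b/8$. This set contains $P_0$, and it contains $P'$ for large $N$ if it contains $P$.

Suppose that $v_3\le0.9\kappa s$. By the law of large numbers, the noncore units other than $\circ$ contribute less than $bN/8$ to the sum in (12). The core units, which have $|\xi_i|=1$, must then contribute at least $bN/8$. Now (11) gives $v_3\ge\kappa s$, a contradiction.

Hence $u_\circ\ge0.81\kappa\log N-C_1>g(N^{3/4})$, and (10) proves the claim.

**Step 5: conclusion.** The weights are independent of the outcomes. Reversing the sign of $y_\circ$ changes $\hat\theta_G-\theta$ by $2|\hat w_\circ/\hat N-1/N|$ in absolute value. The error is therefore at least $\hat w_\circ/\hat N-1/N$ with conditional probability at least $1/2$.

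For large $N$, with probability at least $\sigma_1/6$, the estimator thus exists and its error exceeds $N^{\ell/a-1}/2$ in case (i), or $N^{-1/4}/2$ in case (ii). Apply Lemma 2 with thresholds $N^{-r_0-1/k}$, where $r_0=r_{\rm OR}(\alpha(G))$ or $r_0=1/4$, respectively. The prices give the required moments of the limit law. ∎

### A.4 Proof of Theorem 3

Write $\mu=1+1/\alpha$. Since $2d\le1/\pi+\pi d^2$, (C2) gives $E[d(\|x\|^2+y^2)]<\infty$. Also $\max_i\|x_i\|=o_p(N^{1/2})$. For fixed $a>0$, Lemma 1 and (3) therefore give, uniformly in $i$,
$$\hat d_i/d_i=1+o_p(1),\qquad|\hat d_i^{\,a}-d_i^a|\le O_p(N^{-1/2})\,\|x_i\|\,d_i^a. \tag{14}$$

**Step 1: existence and size of the weights.** Consider the convex function
$$H_N(\lambda)=\frac1{N\mu}\sum_B(\lambda^\top\hat z_i)_+^\mu-\lambda^\top\hat T .$$
If $u$ is a unit vector with $u^\top Ez\ge0$, then $\Pr(u^\top z>0)>0$ by (C3). By compactness, there is one $K$ such that $E[\pi(u^\top z)_+1\{\|x\|\le K\}]>0$ for all such $u$. The convex function
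$$\mu^{-1}E[\pi(\lambda^\top z)_+^\mu1\{\|x\|\le K\}]-\lambda^\top Ez$$
therefore tends to infinity along every ray, and it exceeds one on some sphere about the origin.

Its sample version is at most $H_N$ and converges uniformly in probability on that sphere. Since $H_N(0)=0$, w.h.p. $H_N$ has a minimizer $\hat\lambda$ inside the sphere. The weights $\hat w_i=(\hat\lambda^\top\hat z_i)_+^{1/\alpha}$ satisfy the optimality conditions of (2). Moreover, w.h.p.,
$$\sum_B\hat w_i^{1+\alpha}=N\hat\lambda^\top\hat T=O_p(N),\qquad \hat w_i\le C(\|x_i\|^{1/\alpha}+d_i). \tag{15}$$

**Step 2: the outcome model.** Let $\varepsilon_i=y_i-x_i^\top\beta$. Calibration gives $\hat\theta_{G_\alpha}=\bar x_A^\top\beta+\hat N^{-1}\sum_B\hat w_i\varepsilon_i$, where $\bar x_A$ is the mean in $A$. Given the covariates and indicators, the $\varepsilon_i$ are independent and centred, with bounded variances. Thus
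$$\hat\theta_{G_\alpha}-\theta=O_p\big(N^{-1/2}+\|\hat w\|_2/N\big). \tag{16}$$
The first part of (15) gives $\|\hat w\|_2\le\|\hat w\|_{1+\alpha}=O_p(N^{1/(1+\alpha)})$. The second part, with (C1) and (C2), gives $\|\hat w\|_2=O_p(N^{1/2}+N^{1/(q\alpha)})$. Here we use
$$\Big(\sum\|x_i\|^{2/\alpha}\Big)^{1/2}\le\Big(\sum\|x_i\|^q\Big)^{1/(q\alpha)}\quad\text{when }q\alpha\le2 .$$
Taking the smaller bound proves (ii). If $E\|x\|^{2/\alpha}<\infty$, then $\|\hat w\|_2=O_p(N^{1/2})$, which proves (iii) under (OR).

**Step 3: the propensity model.** By (14),
$$\Delta(\hat d)=N^{-1}\sum_{i=1}^N\big(\delta_i^{(A)}/p-\delta_i^{(B)}d_i\big)z_i+O_p(N^{-1/2}).$$
The summands are centred, and their $x$ coordinates have finite variance. The last coordinate has a finite moment of order $2/(1+\alpha)\in(1,2)$, because $E(\delta^{(B)}d^2)=Ed<\infty$. The Marcinkiewicz–Zygmund law gives $\Delta(\hat d)=O_p(N^{-(1-\alpha)/2})$.

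Apply (4) to $\hat d$, with $B_0=\{i\in B:\|x_i\|\le K\}$ and $K$ large. The corrections are uniformly $O_p(\|\Delta(\hat d)\|)$, and $G_\alpha''$ is bounded on $[1/2,\infty)$. Since $\hat w$ minimizes $J$ over the feasible set,
$$J(\hat w)=O_p(N\|\Delta(\hat d)\|^2)=O_p(N^\alpha).$$

From $D(w,u)=u^{1+\alpha}D(w/u,1)$ we obtain
$$D(w,u)\ge\begin{cases}c\,u^{\alpha-1}(w-u)^2,&0\le w\le2u,\\ c\,(w-u)^{1+\alpha},&w>2u.\end{cases}$$
Split the units accordingly, and apply the Cauchy–Schwarz and Hölder inequalities:
$$\sum_B|\hat w_i-\hat d_i||y_i|\le CJ(\hat w)^{1/2}\Big(\sum_B\hat d_i^{\,1-\alpha}y_i^2\Big)^{1/2}+CJ(\hat w)^{1/(1+\alpha)}\Big(\sum_B|y_i|^\mu\Big)^{1/\mu}. \tag{17}$$
The first term is $O_p(N^{(1+\alpha)/2})$. Since $E|y|^3<\infty$, the second is $O_p(N^{1/\mu+\max(1/\mu,1/3)})$. This order is no larger, because $4\alpha\le(1+\alpha)^2$ and
$$\frac{1+\alpha}2-\frac1\mu=\frac{1+\alpha^2}{2(1+\alpha)}\ge\sqrt2-1>\frac13 .$$

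Finally, (14) and (C2) give $N^{-1}\sum_B\hat d_iy_i-\theta=O_p(N^{-1/2})$, and $\hat N/N=1+O_p(N^{-1/2})$. This proves (i).

If $Ed^{1+2\alpha}<\infty$, every coordinate of the summands has finite variance. Then $J(\hat w)=O_p(1)$ and the right side of (17) is $O_p(N^{1/2})$. This proves (iii) under (PS). ∎

### A.5 Proof of Proposition 1

We have $F(0)=1$, $0<F'<2$ and $F(-\infty)=0$. Let $\Phi(u)=\int_0^uF$. The calibration equation is the first-order condition for minimizing
$$N^{-1}\sum_B\hat d_i\Phi(x_i^\top v)-(Np)^{-1}\sum_Ax_i^\top v .$$
By (14) and convexity, this converges in probability, uniformly on compact sets, to $E[\pi d\,\Phi(x^\top v)]-E(x^\top v)$.

Along a direction $u\ne0$, the slope of the limit tends to $+\infty$ if $\Pr(x^\top u>0)>0$, and to $-E(x^\top u)>0$ otherwise. Hence $\hat v$ exists w.h.p. and is $O_p(1)$.

Under (OR), (C2) gives $\sum_B\tilde w_i^2\le O_p(1)\sum_Bd_i^2\|x_i\|^2=O_p(N)$, and the argument for (16) applies.

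Under (PS), the gradient at zero is $O_p(N^{-1/2})$. The Hessian on the unit ball is bounded below as in Lemma 1, so $\hat v=O_p(N^{-1/2})$. Then
$$\sum_B|\tilde w_i-\hat d_i||y_i|\le2\|\hat v\|\sum_B\hat d_i\|x_i\||y_i|=O_p(N^{1/2}),$$
and we conclude as in the proof of Theorem 3(i). ∎
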